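\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}

\newcommand{\sK}{\mathcal{K}}
\newcommand{\sL}{\mathcal{L}}
\newcommand{\sM}{\mathcal{M}}
\newcommand{\sP}{\mathcal{P}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\nullity}{nullity}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{All Spectra Attainable by Positive Definite Block Diagonal Preconditioning of Saddle-Point Systems with Semidefinite Diagonal Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine all spectra that a positive definite $2\times2$ block diagonal preconditioner can give to a fixed nonsingular symmetric saddle-point matrix. The two diagonal blocks of the matrix are positive and negative semidefinite, and both may be singular. The answer depends only on the block sizes and three ranks. The smallest possible number of distinct eigenvalues is two, three or four, and we give the exact criterion for each. For a zero $(2,2)$-block and a leading block of intermediate nullity the minimum is three. It is attained by a closed-form modification of the four-eigenvalue preconditioner of Bradley and Greif that uses the same block solves. If the augmentation weight has more than the minimal rank, the spectrum for this modification stays in $\{-1\}\cup[1,2]$.
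\end{abstract}

\section{Introduction}
\label{sec:intro}
We study linear systems whose coefficient matrix is
\begin{equation}
\label{eq:K}
\sK=\begin{bmatrix}A&B^T\\ B&-C\end{bmatrix},
\end{equation}
where $A\in\R^{n\times n}$ and $C\in\R^{m\times m}$ are symmetric positive semidefinite and $B\in\R^{m\times n}$. In this paper a \emph{saddle-point matrix} is a nonsingular matrix of this form. Nonsingularity amounts to
\begin{equation}
\label{eq:nonsing}
\ker(A)\cap\ker(B)=\{0\},\qquad \ker(C)\cap\ker(B^T)=\{0\};
\end{equation}
see \cite[Proposition 2.1]{vv}. Applications and solution methods are surveyed in \cite{bgl05}.

By a \emph{block diagonal preconditioner} we always mean a symmetric positive definite matrix $\sM$ with diagonal blocks of orders $n$ and $m$ and zero off-diagonal blocks. It can be used with MINRES \cite{ps75}. In exact arithmetic, the largest number of steps that MINRES needs over all right-hand sides is the number of distinct eigenvalues of $\sM^{-1}\sK$.

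Most of what is known about this number concerns $C=0$. Let $k=\nullity(A)$, so that $0\le k\le m$. Given a positive semidefinite $W$ for which $A_W=A+B^TWB$ is positive definite, Golub, Greif, and Varah \cite{ggv} studied
\begin{equation}
\label{eq:MW}
\sM_W=\begin{bmatrix}A_W&0\\0&S_W\end{bmatrix},\qquad S_W=BA_W^{-1}B^T,
\end{equation}
and placed the spectrum of $\sM_W^{-1}\sK$ in $[-1,\frac{1-\sqrt5}{2}]\cup[1,\frac{1+\sqrt5}{2}]$. For $k=0$ and $W=0$ this is the three-eigenvalue preconditioner of Murphy, Golub, and Wathen \cite{mgw00}. For $k=m$ there are two eigenvalues \cite{eg15,gs06}. Bradley and Greif \cite[Theorem 9]{bg} treated $0<k<m$: if $\rank(W)=k$, then $\sM_W^{-1}\sK$ has the four eigenvalues $\pm1$ and $\frac{1\pm\sqrt5}{2}$. Earlier, Bradley \cite[Theorem 2.6]{b18} had obtained the three eigenvalues $-1,1,2$ with a related preconditioner, under the additional hypothesis that $m-k$ rows of $B$ lie in the row space of $A$.

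For $C\ne0$, block diagonal preconditioning with an exact Schur complement need not give a bounded number of eigenvalues \cite{so20}. When $A$ is positive definite, Pearson and Potschka \cite{pp} obtain two eigenvalues with a positive definite preconditioner that is not block diagonal. Each of these results analyzes a particular preconditioner. They leave open what the whole class of block diagonal preconditioners can achieve when the diagonal blocks of $\sK$ are singular.

{\bf Contribution of this paper.}
We answer that question for every saddle-point matrix \eqref{eq:K}. Let the columns of $Z_A$ and $Z_C$ be bases of $\ker(A)$ and $\ker(C)$, and set
\begin{equation}
\label{eq:pqk}
p=\rank(A),\qquad q=\rank(C),\qquad k=\rank(Z_C^TBZ_A).
\end{equation}
For $C=0$ this $k$ is the nullity of $A$, as before.
\begin{itemize}
\item Theorem \ref{thm:main} describes all spectra of $\sM^{-1}\sK$, with multiplicities, as $\sM$ ranges over the block diagonal preconditioners. The positive eigenvalues and the moduli of the negative ones must interlace with shifts $p$ and $q$, and $k$ limits the cases of equality. There are no other restrictions.
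\item Theorem \ref{thm:count} gives the least number of distinct eigenvalues. Four always suffice, even when $A$ and $C$ are both singular and $B$ is rank-deficient. Four are needed exactly when $k<\min\{n-p,m-q\}$ and $p+q<\min\{n,m\}$. In the setting of \cite{bg}, where $C=0$ and $0<k<m$, the minimum is three.
\item Theorem \ref{thm:PW} attains this last minimum explicitly: it is enough to replace $S_W^{-1}$ by $2S_W^{-1}-W$ in the preconditioner of \cite{bg}. No hypothesis on the rows of $B$ is needed. For $C=0$ and a weight of any rank with $A_W$ positive definite, the spectrum lies in $\{-1\}\cup[1,2]$.
\end{itemize}

{\bf Outline.}
Section \ref{sec:background} collects the tools we need. The explicit preconditioner is derived and analyzed in Section \ref{sec:explicit}, and the attainable spectra are determined in Section \ref{sec:spectra}. Section \ref{sec:examples} contains two small examples, and Section \ref{sec:conclusions} concludes.

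\section{Mathematical background}
\label{sec:background}
The three lemmas of this section are elementary or known, and we prove them in the form in which they will be used. We write $X\preceq Y$ when $Y-X$ is positive semidefinite.

\subsection{Leading block augmentation}
A \emph{weight} is a symmetric positive semidefinite $W\in\R^{m\times m}$ for which $A_W=A+B^TWB$ is positive definite. By \eqref{eq:nonsing}, every positive definite $W$ is a weight. The following simultaneous reduction is in the spirit of the analysis in \cite{ggv}.

\begin{lemma}
\label{lem:reduce}
Let $C=0$ and let $W$ be a weight of rank $\ell$. There are nonsingular $X,Y$ and a matrix $\Delta=\diag(\mu_1,\dots,\mu_m)$ such that
\begin{gather*}
X^TA_WX=I,\qquad X^TAX=\diag(I-\Delta,\,I_{n-m}),\qquad Y^TBX=[\,I\ \ 0\,],\\
S_W^{-1}=YY^T,\qquad W=Y\Delta Y^T.
\end{gather*}
Exactly $k$ of the $\mu_i$ equal $1$, exactly $m-\ell$ equal $0$, and the other $\ell-k$ lie in $(0,1)$.
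\end{lemma}

\begin{proof}
By \eqref{eq:nonsing}, $B$ has full row rank, so $S_W$ is positive definite. Write $S_W^{1/2}WS_W^{1/2}=Q\Delta Q^T$ with $Q$ orthogonal, and put $Y=S_W^{-1/2}Q$. This gives the last two identities. Let $X=[\,A_W^{-1}B^TY\ \ Z\,]$, where the columns of $Z$ are an $A_W$-orthonormal basis of $\ker(B)$. Then $X^TA_WX=I$ and $Y^TBX=[\,I\ \ 0\,]$. Hence $X^TB^TWBX=\diag(\Delta,0)$, which gives $X^TAX$. Finally, $\Delta$ is positive semidefinite of rank $\ell$, and $I-\Delta$ is positive semidefinite of nullity $k$.
\end{proof}

\subsection{Block congruence}
\label{sec:congruence}
A list of numbers, counted with multiplicity, is \emph{attainable} for $\sK$ if it is the spectrum of $\sM^{-1}\sK$ for some block diagonal preconditioner $\sM$. We call $\sK$ and $D^T\sK D$ \emph{block congruent} when $D=\diag(D_1,D_2)$ is nonsingular, with blocks of orders $n$ and $m$. The substitutions $D=\sM^{-1/2}$ and $\sM=(DD^T)^{-1}$ show that the attainable lists are exactly the spectra of the matrices block congruent to $\sK$.

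Direct sums of saddle-point matrices are formed separately in $A$, $B$ and $C$, and a summand may have $n=0$ or $m=0$. The numbers $p,q,k$ are invariant under block congruence and additive under direct sums.

The \emph{mirror image} of $\sK$ is
$\left[\begin{smallmatrix}C&B\\ B^T&-A\end{smallmatrix}\right]$. Up to the order of the blocks, it is the matrix
\begin{equation}
\label{eq:Kprime}
\sK'=\begin{bmatrix}-A&B^T\\ B&C\end{bmatrix}=-\Sigma\sK\Sigma,\qquad \Sigma=\diag(I_n,-I_m).
\end{equation}
Mirroring therefore negates all attainable lists. It exchanges $(n,p)$ with $(m,q)$ and preserves $k$.

We use six kinds of elementary matrices. The first two are $E_+=[\,1\,]$, with $(n,m)=(1,0)$, and $E_-=[\,-1\,]$, with $(n,m)=(0,1)$. The others have $n=m=1$:
\[
F_+=\begin{bmatrix}1&1\\1&0\end{bmatrix},\quad
F_-=\begin{bmatrix}0&1\\1&-1\end{bmatrix},\quad
G_\sigma=\begin{bmatrix}1&\sigma\\ \sigma&-1\end{bmatrix}\ (\sigma>0),\quad
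H=\begin{bmatrix}0&1\\1&0\end{bmatrix}.
\]

\begin{lemma}
\label{lem:canon}
Every saddle-point matrix is block congruent to a direct sum of elementary matrices. Put
\begin{equation}
\label{eq:ef}
f_+=m-q-k,\quad f_-=n-p-k,\quad e_+=p-f_+,\quad e_-=q-f_-.
\end{equation}
If the sum has $g$ summands of the form $G_\sigma$, then it has $e_\pm-g$ copies of $E_\pm$, $f_\pm$ copies of $F_\pm$, and $k$ copies of $H$.
\end{lemma}

\begin{proof}
Suppose that $y_0^TBx_0=1$, that $Ax_0$ is a multiple of $B^Ty_0$, and that $Cy_0$ is a multiple of $Bx_0$. Complete $x_0$ by a basis of $\{x:y_0^TBx=0\}$, and $y_0$ by a basis of $\{y:y^TBx_0=0\}$. In these bases, the $2\times2$ matrix belonging to $(x_0,y_0)$ is a direct summand of $\sK$.

If $k>0$, we can choose $x_0\in\ker(A)$ and $y_0\in\ker(C)$, and the summand is $H$. If $k=0$ and $C$ is singular, take $0\ne y_0\in\ker(C)$. Then $B^Ty_0$ is nonzero and orthogonal to $\ker(A)$, so $B^Ty_0=Ax_0$ for some $x_0$, and $y_0^TBx_0=x_0^TAx_0>0$. After a common scaling of $x_0$ and $y_0$, the summand is $F_+$. If $k=0$ and $A$ is singular, we split off $F_-$ in the same way.

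Repeating these steps leaves a matrix in which $A$ and $C$ are positive definite. The singular value decomposition of $C^{-1/2}BA^{-1/2}$ splits it into summands $G_\sigma$ and $E_\pm$. The multiplicities follow from the additivity of $k$, $m-q$, $n-p$, $p$ and $q$.
\end{proof}

In particular, the integers in \eqref{eq:ef} are nonnegative, and every attainable list has $n$ positive and $m$ negative entries.

\subsection{Rank-one updates}
The next lemma is L\"owner's formula; see, for example, \cite{ge94}.

\begin{lemma}
\label{lem:lowner}
Let $\gamma_1>\dots>\gamma_n\ge0$ and $\alpha_1\ge\gamma_1\ge\alpha_2\ge\dots\ge\alpha_n\ge\gamma_n$. Then
\[
u_i=\left(\frac{\prod_{j}(\alpha_j^2-\gamma_i^2)}{\prod_{j\ne i}(\gamma_j^2-\gamma_i^2)}\right)^{1/2}
\]
defines a real vector $u$, and $\diag(\gamma_1^2,\dots,\gamma_n^2)+uu^T$ has eigenvalues $\alpha_1^2,\dots,\alpha_n^2$.
\end{lemma}

\begin{proof}
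In both products, the factors with $j>i$ are nonpositive and the others are nonnegative. So the quotient is nonnegative. The characteristic polynomial of the updated matrix is $\prod_j(\gamma_j^2-z)+\sum_iu_i^2\prod_{j\ne i}(\gamma_j^2-z)$. It has the same leading coefficient as $\prod_j(\alpha_j^2-z)$ and agrees with it at the $n$ points $\gamma_i^2$.
\end{proof}

\section{Block diagonal preconditioning with an arbitrary weight}
\label{sec:explicit}

\subsection{Preconditioner derivation}
We keep the leading block of \eqref{eq:MW} and look for a second block that moves all negative eigenvalues to $-1$. This requires
\[
\sK+\begin{bmatrix}A_W&0\\0&\widehat S_W\end{bmatrix}
=\begin{bmatrix}A+A_W&B^T\\ B&\widehat S_W-C\end{bmatrix}
\]
to have nullity $m$. Since $A+A_W$ is positive definite, that happens exactly when its Schur complement vanishes. We are led to
\begin{equation}
\label{eq:PW}
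\sP_W=\begin{bmatrix}A_W&0\\0&\widehat S_W\end{bmatrix},\qquad
\widehat S_W=C+B(A+A_W)^{-1}B^T,
\end{equation}
which is positive definite by \eqref{eq:nonsing}.

\subsection{Analysis of $\sP_W$ when $C=0$}

\begin{theorem}
\label{thm:PW}
Let $\sK$ be a saddle-point matrix with $C=0$ and $\nullity(A)=k$, and let $W$ be a weight of rank $\ell$. Then
\begin{equation}
\label{eq:Shat}
\widehat S_W^{-1}=2S_W^{-1}-W,
\end{equation}
and the eigenvalues of $\sP_W^{-1}\sK$ are:
\begin{itemize}
\item $\lambda=-1$, with multiplicity $m$;
\item $\lambda=1$, with multiplicity $n-m+k$;
\item $\lambda=2$, with multiplicity $m-\ell$;
\item $\ell-k$ further eigenvalues in $(1,2)$.
\end{itemize}
In particular, for $\ell=k$ and $0<k<m$ there are exactly three distinct eigenvalues.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:reduce}, $X^T(A+A_W)X=\diag(2I-\Delta,2I)$, so $Y^T\widehat S_WY=(2I-\Delta)^{-1}$. Hence $\widehat S_W^{-1}=Y(2I-\Delta)Y^T$, which is \eqref{eq:Shat}. Congruence by $\diag(X,Y)$ splits $\sK-\lambda\sP_W$ into $n-m$ scalar blocks $1-\lambda$ and the $m$ blocks
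\[
\begin{bmatrix}1-\mu_i-\lambda&1\\1&-\lambda/(2-\mu_i)\end{bmatrix}.
\]
The $i$th of these has determinant $(\lambda+1)(\lambda-2+\mu_i)/(2-\mu_i)$, so it contributes the eigenvalues $-1$ and $2-\mu_i$. Lemma \ref{lem:reduce} gives the multiplicities.
\end{proof}

By \eqref{eq:Shat}, applying $\sP_W^{-1}$ takes the same two solves as applying $\sM_W^{-1}$, and one product with $W$. The case $\ell>k$ is of practical interest, because the procedure for selecting $W$ in \cite[Section 4.1]{bg} does not guarantee the minimal rank.

\begin{corollary}
Under the assumptions of Theorem \ref{thm:PW}, MINRES preconditioned by $\sP_W$ terminates within $\ell-k+3$ steps in exact arithmetic. Its residuals satisfy
\[
\|r_{j+1}\|_{\sP_W^{-1}}\le 6\,(3-2\sqrt2)^{j}\,\|r_0\|_{\sP_W^{-1}},\qquad j\ge0.
\]
\end{corollary}

\begin{proof}
There are at most $\ell-k+3$ distinct eigenvalues. For the bound, use the residual polynomial $(1+\lambda)\,T_j(3-2\lambda)/T_j(3)$, where $T_j$ is the Chebyshev polynomial of degree $j$. It vanishes at $-1$, its modulus on $[1,2]$ is at most $3/T_j(3)$, and $T_j(3)\ge\frac12(3+2\sqrt2)^j$.
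\end{proof}

Thus 13 steps reduce the residual by a factor of $10^8$, whatever the weight.

\paragraph{Remark 1}
Suppose $B^T=[\,B_1^T\ \ B_2^T\,]$, where the $m-k$ rows of $B_1$ lie in the row space of $A$, and $W=\diag(0,W_2)$. Then $\sP_W$ is the preconditioner of \cite[Eq.~(2.4)]{b18}, in which the Schur complement belonging to $B_1$ is halved. Any system with $C=0$ and $\ell=k$ can be put in that form by a change of basis of the constraints, computed from $\ker(A)$. For $\ell=k$, formula \eqref{eq:Shat} is therefore a basis-free version of Bradley's construction that avoids this computation.

\subsection{A nonzero $(2,2)$-block}

\begin{proposition}
Let $\sK$ be any saddle-point matrix, let $W$ be a weight, and let $\omega$ be the largest eigenvalue of $W^{1/2}CW^{1/2}$. Then $\sP_W^{-1}\sK$ has the eigenvalue $-1$ with multiplicity $m$, and its other eigenvalues lie in $[\frac1{1+\omega},2]$.
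\end{proposition}

\begin{proof}
The first claim holds by the derivation of \eqref{eq:PW}. Put $S=B(A+A_W)^{-1}B^T$. The diagonal blocks of $2\sP_W-\sK$ satisfy $2A_W-A\succeq\frac12(A+A_W)$ and $2\widehat S_W+C\succeq2S$. Taking a Schur complement gives $2\sP_W-\sK\succeq0$, which is the upper bound.

Let $\theta=1/(1+\omega)$. The $(2,2)$-block of $\sK-\theta\sP_W$ is $-Q$, where $Q=(1+\theta)C+\theta S$ is positive definite. From $B^TWB\preceq A+A_W$ we get $W^{1/2}SW^{1/2}\preceq I$. Hence $W^{1/2}QW^{1/2}\preceq((1+\theta)\omega+\theta)I=\theta^{-1}I$, or equivalently $Q^{-1}\succeq\theta W$. The Schur complement of $-Q$ then satisfies
\[
A-\theta A_W+B^TQ^{-1}B\succeq(1-\theta)A\succeq0.
\]
So exactly $m$ eigenvalues of $\sP_W^{-1}\sK$ are smaller than $\theta$.
\end{proof}

\section{Attainable spectra}
\label{sec:spectra}
We now allow all block diagonal preconditioners. Throughout this section $\Lambda$ is a list with $n$ positive entries $\alpha_i$ and $m$ negative entries $-\beta_i$, numbered so that
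\[
\alpha_1\ge\dots\ge\alpha_n>0,\qquad \beta_1\ge\dots\ge\beta_m>0.
\]
Two entries $t$ and $-t$ form an \emph{opposite pair}.

\subsection{Necessary conditions}
By \eqref{eq:nonsing}, $n-p\le m$ and $m-q\le n$. For $t>0$ define
\begin{align*}
\delta_1(t)&=\#\{i:\ 1\le i\le n-p,\ \ \beta_i\le t\le\alpha_{p+i}\},\\
\delta_2(t)&=\#\{i:\ 1\le i\le m-q,\ \ \alpha_i\le t\le\beta_{q+i}\},
\end{align*}
and $\delta(t)=\max\{\delta_1(t),\delta_2(t)\}$. We call $\Lambda$ \emph{admissible} if $\sum_{t>0}\delta(t)\le k$. The sum is finite exactly when
\begin{equation}
\label{eq:interlace}
\alpha_{p+i}\le\beta_i\quad(1\le i\le n-p),\qquad
\beta_{q+i}\le\alpha_i\quad(1\le i\le m-q),
\end{equation}
since a violated inequality makes $\delta$ positive on an interval. So $\Lambda$ is admissible if and only if it satisfies \eqref{eq:interlace} and
\begin{equation}
\label{eq:ties}
\sum_{t>0}\max\Big\{\#\{i:\alpha_{p+i}=\beta_i=t\},\ \#\{i:\beta_{q+i}=\alpha_i=t\}\Big\}\le k.
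\end{equation}

Let $a(t)$ and $\bar a(t)$ count the indices with $\alpha_i>t$ and $\alpha_i\ge t$, and let $b(t)$ and $\bar b(t)$ do the same for the $\beta_i$. The indices counted by $\delta_1(t)$ are those with $b(t)<i\le\bar a(t)-p$, and similarly for $\delta_2(t)$. Hence
\begin{equation}
\label{eq:delta}
\delta(t)=\max\{0,\ \bar a(t)-b(t)-p,\ \bar b(t)-a(t)-q\}.
\end{equation}

The inequalities \eqref{eq:interlace} are the Weyl inequalities for perturbations of restricted rank (compare \cite{t76}), applied to $\sK$ and the matrix $\sK'$ of \eqref{eq:Kprime}. The next proof is the usual subspace argument, with attention to the cases of equality.

\begin{lemma}
\label{lem:necessary}
Every attainable list is admissible.
\end{lemma}

\begin{proof}
After a block congruence we may assume that $\Lambda$ is the spectrum of $\sK$. Then $-\Lambda$ is the spectrum of $\sK'$. For $t>0$ let
\[
\sE_t=\{(x,y)\in\ker(A)\times\ker(C):\ Bx=ty,\ B^Ty=tx\}.
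\]
Let $U$ be spanned by the eigenvectors of $\sK$ with eigenvalues at least $t$, and $V$ by the eigenvectors of $\sK'$ with eigenvalues at most $t$. Then $U$ has dimension $\bar a(t)$ and $V$ has codimension $b(t)$. So $U\cap V\cap(\ker(A)\times\R^m)$ has dimension at least $\bar a(t)-b(t)-p$. Every $z=(x,y)$ in this intersection satisfies
\[
t\|z\|^2\le z^T\sK z=z^T\sK'z-2y^TCy\le t\|z\|^2-2y^TCy .
\]
Thus $Cy=0$ and $z^T\sK z=t\|z\|^2$. Since $z\in U$, we get $\sK z=tz$, and so $z\in\sE_t$. The same argument for the mirror image gives $\dim\sE_t\ge\bar b(t)-a(t)-q$. By \eqref{eq:delta}, $\dim\sE_t\ge\delta(t)$.

A vector $(x,y)\in\sE_t$ is determined by $x$, and $B^TBx=t^2x$. The first components of all the spaces $\sE_t$ therefore span a subspace $\mathcal X\subseteq\ker(A)$ of dimension $\sum_t\dim\sE_t$, and $B\mathcal X\subseteq\ker(C)$. If $x\in\mathcal X$ and $Z_C^TBx=0$, then $Bx$ both lies in $\ker(C)$ and is orthogonal to it. So $Bx=0$, and $x=0$ by \eqref{eq:nonsing}. Hence $\dim\mathcal X\le\rank(Z_C^TBZ_A)=k$.
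\end{proof}

\subsection{Construction of the preconditioner}
Scaling the summands of Lemma \ref{lem:canon} one at a time would force $k$ opposite pairs into the spectrum, and an admissible list need not contain any. The copies of $H$ must therefore be mixed with the other summands, without changing the parameters $\sigma$. We do this with the following identity.

\begin{lemma}
\label{lem:PNT}
Let $P\in\R^{n\times n}$ and $N\in\R^{m\times m}$ be symmetric positive definite, and let $T\in\R^{n\times m}$ satisfy $TT^T\preceq P^2$ and $T^TT\preceq N^2$. Then
\[
\sL=\begin{bmatrix}P^2-TT^T&PT+TN\\ T^TP+NT^T&-(N^2-T^TT)\end{bmatrix}
\]
is a saddle-point matrix, and the spectrum of $\diag(P,-N)$ is attainable for $\sL$.
\end{lemma}

\begin{proof}
Let
\[
R=\begin{bmatrix}P^{1/2}&P^{-1/2}T\\-N^{-1/2}T^T&N^{1/2}\end{bmatrix}.
\]
Then $\sM=R^TR=\diag(P+TN^{-1}T^T,\ N+T^TP^{-1}T)$ is a block diagonal preconditioner, so $R$ is nonsingular. Also $\sL=R^T\diag(P,-N)R$. Hence $\sM^{-1}\sL=R^{-1}\diag(P,-N)R$.
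\end{proof}

A \emph{chain} is a nonempty finite sequence of nonzero real numbers with alternating signs and strictly decreasing moduli. A chain of odd length has \emph{type} $E_\pm$, and one of even length has type $F_\pm$, where the subscript is the sign of the first entry. Holtz \cite{h05} showed that the chains with a positive first entry are the spectra of the symmetric anti-bidiagonal matrices with positive entries. The next lemma is a variant of the existence part of her theorem.

\begin{lemma}
\label{lem:chain}
A chain is attainable for the direct sum of its type and a suitable number of copies of $H$.
\end{lemma}

\begin{proof}
By mirroring we may assume that the chain is $\alpha_1,-\beta_1,\alpha_2,\dots$, with $n$ positive and $m\in\{n-1,n\}$ negative entries. Let $\gamma_i=\beta_i$ for $i\le m$, and $\gamma_n=0$ if $m=n-1$. Lemma \ref{lem:lowner} gives a vector $u$, which is nonzero because $\alpha_1>\gamma_1$. Let $N=\diag(\beta_i)$, let $T$ be the $n\times m$ diagonal matrix with entries $\beta_i$, and let $P=(TT^T+uu^T)^{1/2}$.

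By Lemma \ref{lem:PNT}, the chain is attainable for a matrix $\sL$ with $p=1$ and $q=0$. In the decomposition of Lemma \ref{lem:canon}, such a matrix has exactly one summand other than $H$. That summand is $E_+$ if $m=n-1$, and $F_+$ if $m=n$.
\end{proof}

The summands $G_\sigma$ carry a continuous invariant, which we match by a deformation that keeps the spectrum fixed.

\begin{lemma}
\label{lem:couple}
Let $\Lambda$ be the union of a chain of type $E_+$ and a chain of type $E_-$. Assume that both chains have length one, or that $\Lambda$ contains no opposite pair. Then, for every $\sigma>0$, $\Lambda$ is attainable for the direct sum of $G_\sigma$ and a suitable number of copies of $H$.
\end{lemma}

\begin{proof}
Here $m=n$. The first chain contributes $0$ or $1$ to $a(t)-b(t)$, and the second contributes $0$ or $-1$. So $|a(t)-b(t)|\le1$ for all $t$, which gives $\alpha_{i+1}\le\beta_i$ and $\beta_{i+1}\le\alpha_i$. Set $\alpha_{n+1}=\beta_{n+1}=0$, and for $0\le s\le1$ define
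\[
\gamma_i(s)=(1-s)\max\{\alpha_{i+1},\beta_{i+1}\}+s\min\{\alpha_i,\beta_i\},\qquad 1\le i\le n.
\]
These numbers interlace both the $\alpha_i$ and the $\beta_i$. They are distinct, because for $i<n$ the hypothesis gives
\[
\gamma_i(s)\ge\max\{\alpha_{i+1},\beta_{i+1}\}>\min\{\alpha_{i+1},\beta_{i+1}\}\ge\gamma_{i+1}(s).
\]
Applied to the $\alpha_i$ and to the $\beta_i$, Lemma \ref{lem:lowner} gives vectors $u$ and $v$ that depend continuously on $s\in[0,1]$. Put
\[
T=\diag(\gamma_i(s)),\qquad P=(T^2+uu^T)^{1/2},\qquad N=(T^2+vv^T)^{1/2}.
\]
Lemma \ref{lem:PNT} yields a continuous family of saddle-point matrices $\sL(s)$, with diagonal blocks $uu^T$ and $-vv^T$ and $(2,1)$-block $TP+NT$. The list $\Lambda$ is attainable for each of them.

For a saddle-point matrix with $m=n$, the number $\tau=(\det B)^2/|\det\sK|$ is invariant under block congruence. If also $p,q\le1$, then Lemma \ref{lem:canon} leaves three possibilities for the summands other than $H$:
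\begin{itemize}
\item they are $E_+$ and $E_-$, and $\tau=0$;
\item there is a single summand $G_\sigma$, and $\tau=\sigma^2/(1+\sigma^2)$;
\item all of them (if any) are $F_+$ or $F_-$, and $\tau=1$.
\end{itemize}
By the intermediate value theorem, it now suffices to show that $\tau=1$ for $\sL(1)$ and $\tau=0$ for $\sL(0)$.

At $s=1$, each $\gamma_i$ equals $\alpha_i$ or $\beta_i$, so $u_iv_i=0$ for all $i$. The matrices $P,N,T$ are then block diagonal with respect to the support of $u$ and its complement. Thus $\sL(1)$ is a direct sum of at most two matrices, each with a square off-diagonal block and a zero diagonal block. This gives $\tau=1$.

At $s=0$ we have $\gamma_n=0$, and $u_iv_i=0$ for $i<n$. Let $J=\{i<n:v_i=0\}$. Let $U$ and $V$ be the spaces of vectors supported on $J\cup\{n\}$ and on $J$. Then $u\in U$ and $v\perp V$. So $U$ is invariant under $P^2$, and hence under $P$, and $V$ is invariant under $N$. Moreover $TU\subseteq V$. Therefore $TP+NT$ maps $U$ into the smaller space $V$, and $\tau=0$.
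\end{proof}

It remains to cut an admissible list into pieces of the right types.

\begin{lemma}
\label{lem:split}
Let $\Lambda$ be admissible, and let $e_\pm,f_\pm$ be given by \eqref{eq:ef}. After the removal of some opposite pairs (possibly none), the remaining list can be partitioned into $e_\pm$ chains of type $E_\pm$ and $f_\pm$ chains of type $F_\pm$. This can be done so that all chains of type $E_\pm$ have length one, or the remaining list contains no opposite pair.
\end{lemma}

\begin{proof}
We fix the nonnegative integers $e_\pm,f_\pm$, and with them $p=e_++f_+$ and $q=e_-+f_-$, and use induction on $k$. Since $n=p+f_-+k$ and $m=q+f_++k$, deleting one entry of each sign corresponds to lowering $k$ by one.

\textbf{Case I:} $k=0$. All inequalities in \eqref{eq:interlace} are strict. So $(\alpha_i,-\beta_{q+i})$ for $i\le f_+$ are chains of type $F_+$, and $(-\beta_i,\alpha_{p+i})$ for $i\le f_-$ are chains of type $F_-$. They are disjoint because $f_+\le p$ and $f_-\le q$. There remain $e_+$ positive and $e_-$ negative entries, which we take as chains of length one.

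\textbf{Case II:} $k\ge1$ and $\Lambda$ contains an opposite pair. If $\delta(t)>0$ for some $t$, then $t$ and $-t$ are entries, and we delete them. Otherwise we delete any opposite pair $\pm t$. By \eqref{eq:delta}, the deletion replaces $\delta(t)$ by $\max\{0,\delta(t)-1\}$ and changes no other value of $\delta$. The new sum is at most $k-1$, so the induction hypothesis applies.

\textbf{Case III:} $k\ge1$ and $\Lambda$ contains no opposite pair. For such lists, admissibility means that $\delta$ vanishes identically. Write $\Lambda$ as $\lambda_1,\dots,\lambda_{n+m}$ in order of nonincreasing modulus, and let $s_j$ be the sum of the signs of the first $j$ entries. Entries of equal modulus have equal sign, so by \eqref{eq:delta} the vanishing of $\delta$ is equivalent to
\begin{equation}
\label{eq:walk}
-q\le s_j\le p\qquad(0\le j\le n+m).
\end{equation}
Both signs occur, so there are neighbors $\lambda_{j+1},\lambda_{j+2}$ of different signs. Deleting them preserves \eqref{eq:walk}. The shorter list has no opposite pair, so by induction all of it can be partitioned into chains of the required types. Of these chains, $p$ start with a positive entry and $q$ with a negative one.

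Suppose $\lambda_{j+1}>0>\lambda_{j+2}$; the other case is the mirror image. Then $s_j=s_{j+1}-1<p$. The members of a chain among $\lambda_1,\dots,\lambda_j$ form an initial segment of that chain. The segment contributes $0$ or $1$ to $s_j$ if the chain starts with a positive entry, and $-1$ or $0$ otherwise. The larger values add up to $p$, so some chain contributes the smaller of its two values.

In that chain, the last entry of the segment (if any) is negative, and the next entry (if any) is positive. Insert $\lambda_{j+1},\lambda_{j+2}$ at this place. The signs still alternate, and the moduli decrease strictly because $\Lambda$ has no opposite pair. The first sign and the parity of the length are unchanged, and hence so is the type.
\end{proof}

\subsection{The main theorem}

\begin{theorem}
\label{thm:main}
Let the matrix $\sK$ in \eqref{eq:K} be nonsingular, with $A$ and $C$ symmetric positive semidefinite, and let $p,q,k$ be given by \eqref{eq:pqk}. A list is the spectrum of $\sM^{-1}\sK$ for some symmetric positive definite block diagonal $\sM$ if and only if it consists of $n$ positive numbers $\alpha_1\ge\dots\ge\alpha_n$ and $m$ negative numbers with moduli $\beta_1\ge\dots\ge\beta_m$ that satisfy \eqref{eq:interlace} and \eqref{eq:ties}.
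\end{theorem}

\begin{proof}
Necessity follows from Lemmas \ref{lem:canon} and \ref{lem:necessary}. Conversely, let $\Lambda$ be admissible. Decompose $\sK$ as in Lemma \ref{lem:canon} and $\Lambda$ as in Lemma \ref{lem:split}. Assign to each summand $G_\sigma$ one chain of type $E_+$ and one of type $E_-$. Assign to each summand $E_\pm$ or $F_\pm$ one chain of its own type. By the multiplicities in the two lemmas, every chain can be used exactly once.

By Lemmas \ref{lem:chain} and \ref{lem:couple}, the entries assigned to a summand are attainable for the direct sum of that summand and some copies of $H$. Each removed pair $\pm t$ is the spectrum of $tH$, and so is attainable for $H$. Hence $\Lambda$ is attainable for a direct sum of elementary matrices whose summands other than $H$ are those of $\sK$. This sum has order $n+m$, so it has the same number of copies of $H$ as well. It is therefore block congruent to $\sK$.
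\end{proof}

The parameters $\sigma$ of Lemma \ref{lem:canon} do not appear in the conditions. Matrices with the same $n,m,p,q,k$ thus have the same attainable spectra, even when they are not block congruent.

\subsection{The least number of distinct eigenvalues}
Let $\nu(\sK)$ be the minimum, over all block diagonal preconditioners $\sM$, of the number of distinct eigenvalues of $\sM^{-1}\sK$.

\begin{theorem}
\label{thm:count}
Let $\sK$ be as in Theorem \ref{thm:main}, with $n,m\ge1$. Then:
\begin{enumerate}[label={(\roman*)}]
\item $\nu(\sK)=2$ if $A$ is nonsingular, or $C$ is nonsingular, or $\nullity(A)=\nullity(C)=k$;
\item $\nu(\sK)=4$ if $k<\min\{\nullity(A),\nullity(C)\}$ and $p+q<\min\{n,m\}$;
\item $\nu(\sK)=3$ in all other cases.
\end{enumerate}
\end{theorem}

\begin{proof}
Both signs occur in every attainable list, so $\nu\ge2$. Consider a list in which all $\alpha_i$ equal $\alpha$ and all $\beta_i$ equal $\beta$. If $\alpha>\beta$, it is admissible exactly when $p=n$. If $\alpha<\beta$, it is admissible exactly when $q=m$. If $\alpha=\beta$, it is admissible exactly when $\max\{n-p,m-q\}\le k$. Since $k$ is at most each nullity, $\nu=2$ holds precisely in case (i).

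The matrices $E_\pm$, $H$ and $G_\sigma/\sqrt{1+\sigma^2}$ have their eigenvalues in $\{-1,1\}$. The matrices $F_+$ and $F_-$ are block congruent to
\[
\begin{bmatrix}1&\sqrt2\\ \sqrt2&0\end{bmatrix}
\quad\text{and}\quad
\frac12\begin{bmatrix}0&\sqrt2\\ \sqrt2&-1\end{bmatrix},
\]
with eigenvalues $\{-1,2\}$ and $\{-1,\frac12\}$. By Lemma \ref{lem:canon}, $\nu\le4$, and $\nu\le3$ if $f_+=0$ or $f_-=0$.

We are left with the case $k<\min\{n-p,m-q\}$, where we must show that $\nu\le3$ if and only if $p+q\ge\min\{n,m\}$. A list with at most three distinct values has a single negative value or a single positive value. Suppose that such a list is admissible and has a single negative value, which we scale to $-1$. By \eqref{eq:interlace},
\[
\alpha_1,\dots,\alpha_{m-q}\ge1\qquad\text{and}\qquad \alpha_{p+1},\dots,\alpha_n\le1 .
\]
Both groups have more than $k$ members, so by \eqref{eq:ties} neither consists only of ones. Thus $\alpha_1>1>\alpha_n$. There are only two positive values, so no $\alpha_i$ equals $1$. The two groups are therefore disjoint, that is, $m-q\le p$.

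Conversely, if $m-q\le p$, take all $\beta_i=1$, with $\alpha_i=2$ for $i\le p$ and $\alpha_i=\frac12$ for $i>p$. This list satisfies \eqref{eq:interlace} strictly, so it is attainable by Theorem \ref{thm:main}. By mirroring, some list with at most three values and a single positive value is attainable if and only if $n-p\le q$.
\end{proof}

\begin{corollary}
Let $C=0$ and $0<\nullity(A)<m$. Then every block diagonal preconditioner leaves at least three distinct eigenvalues, and $\sP_W$ attains this bound for every weight of rank $\nullity(A)$.
\end{corollary}

\begin{proof}
Here $0<k=\nullity(A)<m=\nullity(C)$, so case (iii) of Theorem \ref{thm:count} applies. The second claim is Theorem \ref{thm:PW}.
\end{proof}

\section{Examples}
\label{sec:examples}

\subsection{Three eigenvalues in place of four}
Let $C=0$ and
\[
A=\diag(1,1,0),\qquad B=\begin{bmatrix}1&0&1\\0&0&1\end{bmatrix},\qquad W=\diag(0,1).
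\]
Neither row of $B$ lies in the row space of $A$, so the hypothesis of \cite[Theorem 2.6]{b18} fails. We have $A_W=I$ and
\[
S_W^{-1}=\begin{bmatrix}1&-1\\-1&2\end{bmatrix},\qquad
\widehat S_W^{-1}=\begin{bmatrix}2&-2\\-2&3\end{bmatrix}.
\]
The spectrum of $\sM_W^{-1}\sK$ is $-1,\frac{1-\sqrt5}2,1,1,\frac{1+\sqrt5}2$. That of $\sP_W^{-1}\sK$ is $-1,-1,1,1,2$.

\subsection{All three values of $\nu$}
Let $n=m=3$, $A=\diag(1,0,0)$ and $B=I$. Theorem \ref{thm:count} gives the following values.
\begin{center}
\begin{tabular}{ccccc}
\hline
$C$&$p$&$q$&$k$&$\nu(\sK)$\\
\hline
$\diag(1,0,0)$&1&1&2&2\\
$0$&1&0&2&3\\
$\diag(0,1,0)$&1&1&1&4\\
\hline
\end{tabular}
\end{center}
The first and last matrices have blocks of the same sizes and ranks. The invariant $k$ therefore cannot be dropped from Theorems \ref{thm:main} and \ref{thm:count}.

\section{Concluding remarks}
\label{sec:conclusions}
For a nonsingular symmetric saddle-point matrix with semidefinite diagonal blocks, the block sizes and three ranks determine every spectrum that positive definite block diagonal preconditioning can produce. In particular, they decide whether the best such preconditioner leaves two, three or four eigenvalues. In the setting of Bradley and Greif the answer is three, and $\sP_W$ achieves it with the solves that their preconditioner already requires.

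These results concern ideal preconditioners. The construction of Section \ref{sec:spectra} uses null spaces and a singular value decomposition, and is not meant as an algorithm for large problems. The preconditioner $\sP_W$ is closer to practice. For $C=0$, \eqref{eq:Shat} reads $\widehat S_W^{-1}=W+2(S_W^{-1}-W)$, so the Schur complement approximations of \cite[Section 3.3]{bg} can be adapted by doubling the term that is added to $W$. We have not tested these inexact variants, and their performance is a subject for further work.

\end{document}
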